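# The Algebraic Cost of Exact Minimum-Time Consensus under Fuel Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—The minimum consensus time of identical double integrators with bounded input and a fuel budget is known in closed form. This note determines how far such a solution extends. The agents are chains of $n$ integrators, and the initial states and the budget are rational. For $n\ge4$ and $N\ge n+1$ agents, there are initial states for which every exact computation of the minimum time by arithmetic and successive root-finding must solve a polynomial of degree at least $2^{(n+1)(\lfloor n/2\rfloor-1)}$. One polynomial of degree $2^{O(n^2)}$ always suffices, so the worst-case degree is $2^{\Theta(n^2)}$. Without the budget it is at most $2^{O(n\log n)}$. We also consider agents with $d$ axes, separately bounded inputs and one tank per agent. Their minimum time is expressible by radicals for all $N$ and all feasible rational data if and only if $n=1$ or $(n,d)=(2,1)$. Explicit examples settle the two borderline cases.

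**Index Terms**—Multi-agent systems, Optimal control, Fuel constraints, Galois theory.

## I. Introduction

Explicit solutions have been part of optimal control since the bang-bang and bang-off-bang laws for the double integrator [1]. For longer chains of integrators, the minimum time of a single system can be found from Hankel determinants [2], and its switching surfaces from Gröbner bases [3]. In a consensus problem the terminal state is also unknown. Mulla et al. [4] computed the minimum consensus time of double integrators with bounded input, and Rautela et al. [5] added a fuel budget. The latter use Helly's theorem to reduce the problem to triplets of agents, and then solve each triplet in closed form by elimination. They name higher-order linear systems as a further application of the approach.

Higher orders arise when jerk or snap is the bounded quantity, and several axes arise when vehicles meet in a plane or in space. Helly's theorem applies in all these cases. This note asks whether the exact solution of the resulting subproblems remains possible, and at what cost.

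Galois theory has been used to exclude closed forms in geometric optimization [6] and computer vision [7]. Bannister et al. [8] bounded from below the degree of the polynomials that an exact algorithm must solve, and Duff [9] developed this measure under the name *Galois width*. We use his formulation. Identifying a Galois group through transpositions in the monodromy follows Harris [10], and our upper bounds combine Markov's moment theory [11] with a degree estimate from [12]. We know of no earlier lower bound of this kind for consensus time.

There are three contributions.

1. For single-axis agents, the minimum time has degree $2^{O(n^2)}$ with a budget and $2^{O(n\log n)}$ without one (Theorem 1).
2. With a budget, $n\ge4$ and $N\ge n+1$, the first bound has the right order in the exponent, even if the computation may be split into any number of root-finding steps (Theorem 2). Some instances need degree at least $32$ for $n=4$, and at least $16384$ for $n=6$.
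3. Among integrator chains of order at least two, with any number of axes, the model of [5] is the only one that always has a solution by radicals (Theorem 3).

These results concern exact computation. They do not restrict numerical approximation.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Agent $a_i$ obeys
$$x_i^{(n)}=u_i,\qquad x_i(t),\,u_i(t)\in\mathbb R^d .$$
An input on $[0,T]$ is *admissible* if each component lies in $[-1,1]$ and
$$F(u_i):=\int_0^T\|u_i(t)\|_1\,dt\le\beta .$$
Consensus occurs at time $T$ if the states $(x_i,\dot x_i,\dots,x_i^{(n-1)})$ of all agents coincide at $T$. Zero input then keeps them together. An instance is *feasible* if consensus is possible, and $\bar t_f$ denotes the least time at which it is. An instance is *rational* if $\beta$ and all initial states are rational. We take $d=1$ except in Lemma 1 and Section V.

**Definition 1** ([9]). The *Galois width* $\operatorname{gw}(\alpha)$ of an algebraic number $\alpha$ is the least $k$ for which there is a tower of fields $\mathbb Q=\mathbb F_0\subset\dots\subset\mathbb F_l\ni\alpha$ with all $[\mathbb F_{j+1}:\mathbb F_j]\le k$.

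An algorithm that obtains $\alpha$ from rational data by arithmetic, comparisons and root-finding must therefore solve a polynomial of degree at least $\operatorname{gw}(\alpha)$. The width is at most the degree of $\alpha$, but it can be much smaller. For example, a sum of square roots of integers has width at most two.

**Problem 1.** Determine the worst-case Galois width of $\bar t_f$ over feasible rational instances, and decide when $\bar t_f$ is always expressible by radicals.

### B. Preliminaries

Let $\mathcal P$ be the space of polynomials in $t$ of degree at most $n-1$. An input $u$ defines $m(u)\in\mathcal P^*$ by $\langle m(u),f\rangle=\int_0^Tfu\,dt$. We use the coordinates $m_k=\langle m,t^{k-1}\rangle$, $k=1,\dots,n$. Write $I[a,b]$ for the functional $f\mapsto\int_a^bf$, and put $\delta_a(f)=f(a)$ and $\delta'_a(f)=f'(a)$.

Encode the initial state of $a_i$ by $y_i\in\mathcal P^*$, with $y_{ik}=(-1)^k(k-1)!\,x_i^{(n-k)}(0)$. Variation of constants shows that consensus occurs at $T$ if and only if
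$$m(u_i)-y_i\ \text{ is independent of } i. \tag{1}$$
For $d>1$ this applies on each axis. The set of vectors $m(u)$ with $u$ admissible is compact and convex, and it increases continuously with $T$. Hence $\bar t_f$ is attained. By Helly's theorem, as in [5, Theorem 2], it equals the minimum time of some $n+1$ or fewer of the agents when $d=1$.

The next lemma is the usual sufficient form of the maximum principle.

**Lemma 1.** Let admissible inputs $u_i$ with $F(u_i)=\beta$ achieve consensus at $T$. Suppose there are real $q_i\in\mathcal P^d$ with $\sum_iq_i=0$, and levels $\ell_i\ge0$, such that on every axis
$$q_iu_i-\ell_i|u_i|=(|q_i|-\ell_i)_+\quad\text{a.e. on }[0,T].$$
If $|q_i(T)|>\ell_i$ for some agent and axis, then $\bar t_f=T$.

*Proof.* Suppose admissible inputs $v_i$ achieve consensus at $T'<T$, and extend them by zero. By (1), $\sum_i\int q_i\cdot(u_i-v_i)=0$. On the other hand, summing over axes,
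$$\int q_i\cdot v_i\le\ell_i\beta+\int_0^{T'}\!\sum(|q_i|-\ell_i)_+\le\ell_i\beta+\int_0^{T}\!\sum(|q_i|-\ell_i)_+=\int q_i\cdot u_i .$$
The second inequality is strict for at least one $i$, a contradiction. ∎

We use five published results.

**(F1)** [9, Theorems 2 and 4, Proposition 3, (19)]. Let $G$ be the Galois group of the minimal polynomial of $\alpha$. If a subgroup of $G$ maps onto $S_b$ with $b\ge5$, then $\operatorname{gw}(\alpha)\ge b$. Such a group $G$ is not solvable.

**(F2)** Hilbert's irreducibility theorem [13, Ch. 3]. Let $\Psi\in\mathbb Q(y_1,\dots,y_k)[X]$ be irreducible with Galois group $G$. The rational points at which $\Psi$ specializes to an irreducible polynomial with group $G$ are dense in $\mathbb R^k$.

**(F3)** [12, Theorem 1]. Let a set in $\mathbb R^k$, $k\ge2$, be defined by equations and weak inequalities over $\mathbb Q$ of degree at most an even number $D$. The minimum of a coordinate over a compact connected component has degree at most $2^{k-1}D^k$.

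**(F4)** [11, Chs. III and VII]. Every measurable $v:[0,T]\to[0,1]$ has the same $m(v)$ as some $\{0,1\}$-valued function with at most $n$ jumps in $(0,T)$. Put
$$\mathcal E(m):=\exp\Big(\sum_{k=1}^nm_kX^k\Big)\equiv\sum_{k=0}^n\alpha_kX^k\pmod{X^{n+1}} .$$
Then $m=m(v)$ for some such $v$ if and only if $\alpha_0,\dots,\alpha_n$ are moments of a probability measure on $[0,T]$. For $n\ge2$, this holds if and only if the two Hausdorff Hankel matrices are positive semidefinite. These have size at most $n$, and entries of the form $\alpha_k$ or $T\alpha_{k-1}-\alpha_k$.

**(F5)** Bertini's theorem [14, Théorème 6.3]. If a morphism from a smooth irreducible complex variety to projective space has image of dimension at least two, the preimage of a generic hyperplane is nonempty, irreducible and reduced.

Standard facts on finite holomorphic maps and intersection multiplicities are taken from [15].

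### C. Attainable Set Characterization

Let $n\ge4$, and write $n=2r+\nu$ with $\nu\in\{0,1\}$. We need only one part of the boundary of the attainable set. Its parameters are
$$w=(\mu_1,\dots,\mu_r,\ g_1,\dots,g_r,\ s),$$
where $s$ is omitted, and read as $0$, if $n$ is even. Put $t_j^\pm=\mu_j\pm g_j/2$ and $\sigma_j=(-1)^{r-j}$.

The input $u_w$ coasts on $[0,s]$ and on each $[t_j^-,t_j^+]$. It equals $\sigma_0$ on the first thrust arc, and $\sigma_j$ on the arc that starts at $t_j^+$. The last arc ends at $T$. Then
$$m(u_w)=I[0,T]+P(w),\qquad F(u_w)=T-L(w),$$
where
$$P(w)=-\sigma_0I[0,s]-\sum_j\sigma_j\big(I[0,t_j^-]+I[0,t_j^+]\big),\qquad L(w)=s+\sum_jg_j .$$

Both $P$ and $L$ are polynomial, so we allow complex $w$. The $n$ *switching times* are the $t_j^\pm$, together with $s$ if $n$ is odd. Let $W$ be the set of $w$ for which they are distinct, and let $W_\gamma=\{w\in W:L(w)=\gamma\}$. The determinant of $dP$ is a nonzero constant times the Vandermonde determinant $V(w)$ of the switching times.

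For $w\in W$, define the switching function $q_w\in\mathcal P$ by $q_w(t_j^\pm)=\pm\sigma_j$ and, for odd $n$, $q_w(s)=\sigma_0$. Differentiation gives
$$\langle dP,q_w\rangle=-dL. \tag{2}$$
The map $w\mapsto q_w$ has finite fibres, since the switching times are roots of $q_w^2-1\not\equiv0$.

We will also use the following consequence of Lagrange's formula.

$(\ast)$ Suppose two switching times with opposite prescribed values merge while the others stay distinct. Then their difference times $q_w$ tends to a nonzero multiple of the monic polynomial $h$ of degree $n-1$ that vanishes at the limiting times.

**Lemma 2.** For every $\gamma\in\mathbb C$, the polynomials $q_w$ with $w\in W_\gamma$ lie in no affine hyperplane of $\mathcal P$.

*Proof.* Suppose $\langle\xi,q_w\rangle$ is constant on $W_\gamma$. Fix $s$, and choose nonzero $g_j$ with $g_1\ne g_2$ and $L=\gamma$. This is possible because $r\ge2$. Vary $\mu$ so that $t_1^+$ and $t_2^+$ merge and no other times do. By $(\ast)$, $\langle\xi,h\rangle=0$.

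Shifting all $\mu_j$ by the same amount preserves $L$. The translates of a polynomial of degree $k$ span all polynomials of degree at most $k$. For even $n$ it follows that $\xi=0$. For odd $n$, $\xi$ annihilates every multiple of $t-s$ in $\mathcal P$. Since $s$ was arbitrary, again $\xi=0$. ∎

We next examine the boundary where the coast arcs are short. The map $P$ is even in each $g_j$, so it is a polynomial in $(\mu,e,s)$ with $e_j=g_j^2$. At $e=0$,
$$\frac{\partial P}{\partial\mu_j}=-2\sigma_j\delta_{\mu_j},\qquad \frac{\partial P}{\partial e_j}=-\frac{\sigma_j}{4}\delta'_{\mu_j},\qquad \frac{\partial P}{\partial s}=-\sigma_0\delta_s . \tag{3}$$

Fix $\mu^\circ$ with distinct nonzero entries, and let $w^\circ=(\mu^\circ,0,0)$. By (3) and Hermite interpolation, $(\mu,e,s)\mapsto P$ has a holomorphic inverse $x\mapsto(\mu(x),e(x),s(x))$ near $P(w^\circ)$. Let $U$ be a small polydisc about $w^\circ$ whose closure is mapped into the domain of this inverse. Two points of $U$ have the same image exactly when they differ in the signs of some $g_j$. Define the holomorphic function
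$$\Gamma(x,\gamma)=\prod_{\varepsilon\in\{\pm1\}^r}\Big(\gamma-s(x)-\sum_j\varepsilon_j\sqrt{e_j(x)}\Big). \tag{4}$$
It vanishes exactly when $x=P(w)$ and $\gamma=L(w)$ for some $w$ near $w^\circ$.

Let $\mathcal M$ be the $\mu$-projection of $U$, and put $x_\mu=P(\mu,0,0)$. The product (4) is weighted homogeneous of degree $2^r$, with weight $1$ for $\gamma-s$ and weight $2$ for each $e_j$. Hence
$$\Gamma\text{ vanishes to order at least }2^{r-1}\text{ at every point }(x_\mu,0). \tag{5}$$

**Lemma 3.** Let $c\in\mathcal P^*$ and $\gamma,\gamma'\in\mathbb C$ be sufficiently small. If $\Gamma(P(w)-c,\gamma')=0$ on a nonempty open subset of $U\cap\{L=\gamma\}$, then $c=0$.

*Proof.* By the identity theorem, the equation holds on all of the convex set $U\cap\{L=\gamma\}$. Suppose there are counterexamples $(c_k,\gamma_k,\gamma_k')\to0$. Pass to a subsequence with $c_k/|c_k|\to\zeta\neq0$.

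Take a small ball $O\subset U\cap W$ centred in $W_0$. Near $P(O)$ the branches $G_\varepsilon=s+\sum\varepsilon_j\sqrt{e_j}$ are holomorphic. Label them so that $G_\varepsilon(P(w))=s+\sum\varepsilon_jg_j$, and let $G$ be the branch with $G\circ P=L$. Along a further subsequence, one fixed branch satisfies
$$G_\varepsilon(P(w)-c_k)=\gamma'_k\quad\text{on }O\cap\{L=\gamma_k\}.$$
In the limit, the linear form $s+\sum\varepsilon_jg_j$ vanishes on $\{L=0\}$. Thus $G_\varepsilon=\pm G$.

It follows that $G(P(w)-c_k)-G(P(w))$ is constant on $O\cap\{L=\gamma_k\}$. Divide by $|c_k|$, pass to the limit and use (2). We find that $\langle\zeta,q_w\rangle$ is constant on $O\cap W_0$, and hence on $W_0$. This contradicts Lemma 2. ∎

For $\mu\in\mathcal M$, let $H_\mu=\{(\xi,\gamma):\Gamma(x_\mu+\xi,\gamma)=0\}$. Let $B$ be the origin if $n$ is even, and the curve $\{(-\sigma_0I[0,\gamma],\gamma)\}$ if $n$ is odd.

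**Lemma 4.** Near the origin, $\bigcap_{\mu\in\mathcal M}H_\mu\subseteq B$.

*Proof.* Suppose points $(\xi_k,\gamma_k)\notin B$ of the intersection tend to the origin. Write $\xi_k=-\sigma_0I[0,s_k]+\xi'_k$. For even $n$ take $s_k=0$, and for odd $n$ choose $s_k$ so that $\langle\xi'_k,1\rangle=0$. Then $x_\mu+\xi_k=P(\mu,0,s_k)+\xi'_k$.

If $\xi_k'=0$, then (4) gives $\gamma_k=s_k$, which is a point of $B$. So we may assume $\xi'_k/|\xi'_k|\to\zeta\ne0$. At the point $x_\mu+\xi_k$, equation (3) gives
$$s=s_k+O(|\xi_k'|),\qquad e_j=|\xi'_k|\big(E_j(\mu)+o(1)\big),$$
where
$$E_j(\mu)=-4\sigma_j\Big\langle\zeta,\ (t-\mu_j)\Big(\frac t{\mu_j}\Big)^{\nu}\prod_{l\ne j}\Big(\frac{t-\mu_l}{\mu_j-\mu_l}\Big)^2\Big\rangle .$$
By (4), the numbers $(\gamma_k-s_k)/|\xi_k'|^{1/2}$ are bounded. For a limit point $\kappa$, which does not depend on $\mu$, we obtain
$$\prod_\varepsilon\Big(\kappa-\sum_j\varepsilon_j\sqrt{E_j(\mu)}\Big)=0 .$$
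This is a rational identity in $\mu$, so it holds whenever the entries of $\mu$ are distinct and nonzero.

Multiply it by $(\mu_1-\mu_2)^{2^r}$, and let $\mu_1,\mu_2$ tend to a generic value $a$. The $E_j$ with $j\ge3$ stay bounded. Since $\sigma_1=-\sigma_2$, the quantities $(\mu_1-\mu_2)^2E_1$ and $(\mu_1-\mu_2)^2E_2$ have opposite limits $A$ and $-A$. Here $A$ is a nonzero multiple of
$$\Big\langle\zeta,\ t^\nu(t-a)^3\prod_{l\ge3}(t-\mu_l)^2\Big\rangle .$$
In the limit the identity says that one of the numbers $\pm\sqrt A\pm\sqrt{-A}$ is zero, so $A=0$.

By continuity, $\zeta$ annihilates $t^\nu(t-a)^{2r-1}$ for every $a$. For even $n$ these polynomials span $\mathcal P$. For odd $n$ they span $\mathcal P$ together with $1$, which $\zeta$ also annihilates. Hence $\zeta=0$, a contradiction. ∎

## III. Degree of the Minimum Time

**Theorem 1.** Let $d=1$ and $n\ge2$. For every $N$ and every feasible rational instance, $\bar t_f$ is algebraic of degree at most $8^{(n+1)(2n+1)}$. If the budget is removed, the degree is at most $(2n)^{2n+2}$.

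*Proof.* We may assume $\bar t_f>0$ and $N\le n+1$. Take optimal inputs, and write (1) as $m(u_i)=y_i+c$.

By (F4), replace the positive and negative parts of $u_i$ by indicator functions $v_{i,+}$ and $v_{i,-}$. Each has the same moments as the part it replaces, and at most $n$ interior jumps. Their total mass is $F(u_i)\le\beta$. Conversely, any two indicator functions of total mass at most $\beta$ give an admissible input $v_+-v_-$.

The map $\mathcal E$ turns sums into products, and $\mathcal E(I[a,b])\equiv(1-aX)/(1-bX)$. Thus each indicator function has
$$\mathcal E(m(v))\equiv \frac{A(X)}{D(X)(1-TX)^{\chi}} .$$
Here $A$ is the product of $1-aX$ over the interior left endpoints $a$, and $D$ is the corresponding product over the interior right endpoints. The exponent $\chi\in\{0,1\}$ records whether the last interval ends at $T$. With $C=\mathcal E(c)$, condition (1) becomes
$$A_{i,+}D_{i,-}(1-TX)^{\chi_{i,-}}\equiv\mathcal E(y_i)\,C\,A_{i,-}D_{i,+}(1-TX)^{\chi_{i,+}}\pmod{X^{n+1}} .$$

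Take as unknowns $T$ and the nonconstant coefficients of $C$, the $A_{i,\pm}$ and the $D_{i,\pm}$. There are $k\le(n+1)(2n+1)$ of them. The equations have rational coefficients and degree at most four, and the mass constraints are linear.

The interior endpoints of each indicator function are distinct. They therefore remain real and in the same order when the unknowns vary in a small closed box with rational corners around the given solution. Every solution in this box gives admissible inputs that achieve consensus. So $\bar t_f$ is the minimum of $T$ over this compact set, and (F3) bounds its degree by $2^{k-1}4^k<8^k$.

Without a budget, write $u_i=2v_i-1$. Consensus then means that $\frac12(y_i+c+I[0,T])$ satisfies the criterion in (F4) for every $i$. The matrix entries have degree at most $n$ in the $n+1$ unknowns $(c,T)$. The principal minors therefore have degree at most $n^2$. Applying (F3) in a small box with $D=2n^2$ gives the bound $2^n(2n^2)^{n+1}\le(2n)^{2n+2}$. ∎

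## IV. Minimum Time Consensus

Throughout this section $n\ge4$, $\beta>0$ is rational, and
$$b_n:=2^{(n+1)(r-1)} .$$
We describe the optimal solutions of an open set of instances by one polynomial map. We then find a point of this map where at least $b_n$ complex solutions coalesce, and show that they are permuted by the full symmetric group. That point need not represent an optimal solution, since the Galois group is a global invariant of the map.

### A. Minimum time consensus for $n+1$ agents

Let $a_1,\dots,a_n$ use the inputs $u_{w_1},\dots,u_{w_n}$, and let $a_0$ use $-u_{w_0}$. All agents exhaust their budgets when $z=(w_0,\dots,w_n)$ lies in
$$Z=\{z:L(w_0)=\dots=L(w_n)\}\cong\mathbb C^{n^2}$$
and $T=\beta+\gamma$, where $\gamma$ is the common value of $L$. By (1), consensus occurs when $y_i-y_0=\Phi_i(z)$ for $i=1,\dots,n$, where
$$\Phi_i(z)=P(w_i)+P(w_0)+2I[0,T].$$
Thus $\Phi:\mathbb C^{n^2}\to\mathbb C^{n^2}$ is a polynomial map over $\mathbb Q$. We take $y_0=0$, since only the differences matter.

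Let $Z^\circ=Z\cap W^{n+1}$ and $q_i=q_{w_i}$. At a point of $Z^\circ$, a vector in $\ker d\Phi$ is determined by the variation $\dot T$ and by the common variation $\xi$ of $P(w_1),\dots,P(w_n)$. The variation of $P(w_0)$ is then $-\xi-2\dot T\delta_T$. By (2), the remaining conditions are
$$\langle\xi,q_i\rangle+\dot T=0\quad(1\le i\le n),\qquad\langle\xi,q_0\rangle+(2q_0(T)-1)\dot T=0 . \tag{6}$$
Let $J$ be the determinant with rows $v_i=(q_i,1)$ for $i\ge1$, and $v_0=(q_0,2q_0(T)-1)$. The same elimination gives
$$\det d\Phi=\text{const}\cdot J\prod_{i=0}^nV(w_i),\qquad\text{const}\neq0. \tag{7}$$
By Lemma 2, each row $v_i$ spans $\mathbb C^{n+1}$ as $w_i$ ranges over any $W_\gamma$.

**Lemma 5.** There is a nonempty open set of real $z\in Z$ on which $d\Phi$ is invertible and $T(z)$ is the minimum consensus time for the data $\Phi(z)$.

*Proof.* Choose $0<\mu_1<\dots<\mu_r<T$, and let $q=Kt^\nu\prod_j(t-\mu_j)$ with $K$ large. On $[0,T]$, $q$ meets the levels $\pm1$ at exactly $n$ points, all interior and transversal, and $q(T)>1$. The input that equals $\operatorname{sign}q$ where $|q|>1$, and zero elsewhere, is some $u_{w_0}$ with $q_{w_0}=q$. Rescale time so that its fuel is $\beta$.

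Every polynomial near $q$ has the same crossing pattern, so it is $q_w$ for a unique $w$ near $w_0$. Multiplying it by a growing factor shortens each coast arc at a nonzero rate. Hence every direction near that of $q$ contains some $q_w$ with $L(w)=L(w_0)$. We can therefore choose $w_1,\dots,w_n$ near $w_0$, with this value of $L$, such that $q_1,\dots,q_n$ are independent and
$$q_0=\sum_{i=1}^n\lambda_iq_i,\qquad\lambda_i>0 .$$
These properties persist for nearby real $z$. Lemma 1 applies with the polynomials $-q_0,\lambda_1q_1,\dots,\lambda_nq_n$ and the levels $1,\lambda_1,\dots,\lambda_n$.

Finally, $v_0-\sum\lambda_iv_i$ has only its last entry nonzero, and that entry is
$$(q_0(T)-1)+\sum_i\lambda_i(q_i(T)-1)>0 .$$
Thus $J\ne0$. ∎

**Lemma 6.** The hypersurface $R=\{J=0\}\subset Z^\circ$ is irreducible, and $J$ vanishes on it to first order. The projection of $R$ that forgets any one agent is dominant. Moreover, $\det d\Phi$ does not vanish identically on any hyperplane $\{g_{ij}=0\}$ of $Z$, where $g_{ij}$ is the length of the $j$th coast arc of $a_i$.

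*Proof.* Fix $\gamma$ and $i$. As a function of $w_i\in W_\gamma$, $J$ is the pullback of the hyperplane spanned by the other $n$ rows.

This hyperplane can be made generic. Indeed, choose the other rows independent, and let $H$ be their span. None of them stays in $H$ when its own parameters vary. By Rouché's theorem, every hyperplane near $H$ therefore contains nearby values of all $n$ rows, and these remain independent.

The image of $w_i\mapsto[v_i]$ has dimension $n-1\ge3$. By (F5), $J$ defines a nonempty, irreducible and reduced hypersurface in $W_\gamma$ for generic values of the other agents' parameters.

Use $\gamma$ and $n-1$ further parameters per agent as coordinates on $Z$. Up to a unit on $Z^\circ$, write $J$ as a product of irreducible polynomials whose zero sets meet $Z^\circ$. By the preceding paragraph, exactly one factor, counted with multiplicity, involves the parameters of any given agent.

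For distinct $i,j\ge1$, $J$ vanishes on the irreducible set $\{w_i=w_j\}$. Some factor vanishes there, and it must involve both agents. Thus a single factor involves all of $a_1,\dots,a_n$.

Any other factor depends only on $w_0$. At one of its zeros in $W$, $J$ would vanish for all choices of $w_1,\dots,w_n$. This is impossible, because $v_0\ne0$ can be completed to a basis by the other rows. Hence there is only one factor, and it involves every agent. This proves the assertions about $R$.

At a generic point of $\{g_{ij}=0\}$, $(\ast)$ shows that $g_{ij}v_i$ has a nonzero limit. The other rows complete this limit to a basis. Since $V(w_i)/g_{ij}$ is nonzero there, (7) proves the last assertion. ∎

By dominance, at a generic point of $R$ the polynomials $q_1,\dots,q_n$ are independent, and so are any $n$ of the rows. At such a point,
$$q_0=\sum_{i=1}^n\lambda_iq_i,\qquad\sum_i\lambda_i=2q_0(T)-1,\qquad\text{all }\lambda_i\ne0 . \tag{8}$$

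**Lemma 7.** There are $\mu^0,\dots,\mu^n\in\mathcal M$ such that $z^*=((\mu^i,0,0))_{i=0}^n$ is isolated in its fibre, and $\Phi$ has local degree $b\ge b_n$ at $z^*$.

*Proof.* Let $y^*=\Phi(z^*)$. Define $\xi$ by $P(w_0)=x_{\mu^0}-\xi-2I[\beta,\beta+\gamma]$. Near $z^*$, eliminating the $w_i$ from $\Phi(z)=y$ gives
$$\Gamma(x_{\mu^i}+\xi+y_i-y_i^*,\gamma)=0\quad(1\le i\le n),\qquad\Gamma(x_{\mu^0}-\xi-2I[\beta,\beta+\gamma],\gamma)=0 . \tag{9}$$
These are $n+1$ equations in the $n+1$ unknowns $(\xi,\gamma)$. For $y=y^*$, they define the germ
$$\iota(H_{\mu^0})\cap H_{\mu^1}\cap\dots\cap H_{\mu^n},$$
where $\iota$ is the involution $(\xi,\gamma)\mapsto(-\xi-2I[\beta,\beta+\gamma],\gamma)$.

Suppose $n$ is odd. A point of $B\cap\iota(B)$ satisfies $\sigma_0I[0,\gamma]=I[\beta,\beta+\gamma]$. Testing on $1$ and $t$ gives $\gamma=0$. By Lemma 4, we can therefore choose $\mu^0$ so that the curve germ $B$ is not contained in $\iota(H_{\mu^0})$. For even $n$, choose any $\mu^0$.

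Now choose $\mu^1,\dots,\mu^n$ in turn. No positive-dimensional irreducible component of the intersection formed so far lies in $B$. By Lemma 4, such a component lies in $H_\mu$ only for $\mu$ in a proper analytic subset of $\mathcal M$. Avoiding these finitely many subsets lowers the dimension by one at each step. The origin is then an isolated solution of (9), so $z^*$ is isolated in its fibre.

The multiplicity of an isolated solution is at least the product of the orders of the equations. By (5), it is at least $b_n$.

For generic $y$ near $y^*$, every nearby preimage lies in $Z^\circ\setminus R$, and no nonempty subset of one agent's $g_j$ sums to zero. Exactly one factor of each $\Gamma$ in (9) then vanishes, and the linearization of (9) is the nonsingular system (6). So (9) has at least $b_n$ distinct nearby solutions, each coming from a preimage of $y$. ∎

Choose a small ball $\mathcal Y$ about $y^*$ and a connected neighbourhood $\mathcal X\subset U^{n+1}$ of $z^*$ such that $\Phi:\mathcal X\to\mathcal Y$ is proper and finite of degree $b$. Take them small enough for Lemma 3 to apply to all differences that occur below. Let $\Delta\subset\mathcal Y$ be the branch hypersurface.

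**Lemma 8.** The monodromy group of $\Phi$ over $\mathcal Y\setminus\Delta$ is $S_b$. The $b$ resulting branches of $T$ are pairwise distinct.

*Proof.* The group is transitive because $\mathcal X$ is connected. It is generated by loops around generic points of $\Delta$, because $\mathcal Y$ is simply connected. A transitive group generated by transpositions is symmetric, so we show that these loops act as transpositions.

By Lemma 6, the critical set in $\mathcal X$ is the closure of $R\cap\mathcal X$. Since $\Phi$ is finite, the critical points over a generic point of $\Delta$ are generic points of $R$. Near each of them, $\Phi$ has the normal form $(\zeta_1^k,\zeta_2,\dots)$. The Jacobian vanishes to first order, so $k=2$. It remains to show that there is only one such critical point.

Suppose there are two. Then there is a biholomorphism $z\mapsto z'\ne z$ between small open pieces of $R$ with $\Phi(z')=\Phi(z)$. We may shrink these pieces freely, and we use primes for quantities at $z'$.

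*Step 1: the switching functions are parallel.* The image of $d\Phi$ at both points is the tangent space of $\Delta$. By (2) and (8),
$$\sum_{i=1}^n\lambda_i\langle d\Phi_i,q_i\rangle=\Big(-\sum_i\lambda_i-1+2q_0(T)\Big)dT=0 .$$
Hence $(\lambda_iq_i)_i$ and $(\lambda_i'q_i')_i$ are both conormal to $\Delta$. It follows that $q_i'$ is a nonzero multiple of $q_i$ for each $i\ge1$.

*Step 2: the moments agree.* Since $\Phi(z)=\Phi(z')$, the vector $c=P(w_i)-P(w_i')$ is the same for all $i\ge1$, and
$$P(w_0)-P(w_0')=-c-2I[T',T]. \tag{10}$$
Assume that $(\gamma,\gamma')$ has constant rank on the piece of $R$. Let $\Lambda$ be a connected level set, so that $\dim\Lambda\ge n^2-3$. On $\Lambda$, Step 1 and (2) give $\langle dc,q_i\rangle=0$ for $i=1,\dots,n$. Thus $c$ is constant on $\Lambda$.

If every projection $\Lambda\to W_\gamma$, $z\mapsto w_i$, with $i\ge1$ had rank at most $n-2$, then
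$$\dim\Lambda\le n(n-2)+(n-1)<n^2-3 .$$
So some $w_i$ ranges over an open subset of $W_\gamma$. There $\Gamma(P(w_i)-c,\gamma')=0$, and Lemma 3 gives $c=0$. This holds on every level set.

*Step 3: the points agree.* For $i\ge1$, $w_i'$ now arises from $w_i$ by a fixed pattern of sign changes of the $g_j$. So $\gamma'$ is a linear function of $w_1$, and also a linear function of $w_2$. By Lemma 6, $(w_1,w_2)$ ranges over an open subset of $\{L(w_1)=L(w_2)\}$. Hence $\gamma'$ depends only on $\gamma$.

The right side of (10) therefore depends only on $\gamma$, while $w_0$ ranges over an open set. Lemma 3 gives $I[T',T]=0$, so $T'=T$. Thus $P(w_i')=P(w_i)$ and $L(w_i')=L(w_i)$ for every $i$, including $i=0$. A nontrivial sign change cannot preserve $L$ on an open set. Hence $z'=z$, a contradiction. The group is $S_b$.

Finally, $R$ meets $\mathcal X$ because $b>1$. At a generic point of $R$, the kernel vector has $\dot T\ne0$, by (6) and the independence of $q_1,\dots,q_n$. In the normal form $(\zeta_1^2,\zeta_2,\dots)$, this says that $\partial T/\partial\zeta_1\ne0$. The two sheets that meet there carry different branches of $T$. Since $S_b$ is doubly transitive, any two branches differ. ∎

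### B. Minimum time consensus for $N$ agents

**Theorem 2.** Let $d=1$ and $n\ge4$, and let $\beta>0$ be rational. For $N=n+1$, there is a nonempty open set of feasible initial states containing a dense set of rational points at which
$$\operatorname{gw}(\bar t_f)\ \ge\ 2^{(n+1)(\lfloor n/2\rfloor-1)}$$
and $\bar t_f$ is not expressible by radicals. Rational instances with these two properties exist for every $N\ge n+1$. For such $N$, the worst-case Galois width and the worst-case degree of $\bar t_f$ are both $2^{\Theta(n^2)}$.

*Proof.* By Lemma 5, $\Phi$ is dominant. Hence $T$ has a minimal polynomial $\Psi(y;X)$ over $\mathbb Q(\Phi)\cong\mathbb Q(y)$. Let $G$ be its Galois group.

The $b$ branches in Lemma 8 are distinct roots of $\Psi$. A loop in $\mathcal Y\setminus\Delta$ can be perturbed to avoid the poles and the discriminant of $\Psi$. Analytic continuation along it then defines an element of $G$. So a subgroup of $G$ preserves these $b$ roots and acts on them as $S_b$, where $b\ge b_n\ge32$.

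By Lemma 5, there is a nonempty open set of real data $y$ on which $\Psi(y;\bar t_f)=0$, away from the poles. By (F2), $\Psi(y;X)$ is irreducible with group $G$ at a dense set of rational points of this set. The two claims now follow from (F1). The state of $a_0$ can be varied by translating all initial states.

For larger $N$, let the additional agents duplicate an existing initial state. This does not change $\bar t_f$. Theorem 1 supplies the matching upper bound. ∎

**Remark 1.** By Theorem 1, the same agents without a budget have width $2^{O(n\log n)}$. The growth $2^{\Theta(n^2)}$ is therefore caused by the fuel constraint. For one agent, that constraint is only the sum of square roots in (4). The symmetric group appears when $n+1$ such sums are coupled through the unknown consensus point.

## V. Examples

Two small cases are not covered by Theorem 2.

### A. Four triple integrators

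Let $n=3$, $d=1$ and $\beta=3$. The initial states $(x,\dot x,\ddot x)$ of $a_1,\dots,a_4$ are
$$(0,0,0),\quad(-14,4,0),\quad(27/2,0,0),\quad(31,-12,4).$$
We claim that $\bar t_f$ is the root $T\approx7.0129$ in $(7,7.1)$ of
$$f(X)=2X^5-35X^4+145X^3+15X^2+13X-108 .$$

Put $\tau=t-7/2$, $p=2/(T-1)$ and $\eta=(T^2-7T-2)/(T+1)$. Then $|\eta|<1/4<p<1/3$. Let $\chi(c,l)$ be the indicator function of the interval of length $l$ centred at $\tau=c$. On $[0,T]$, take
$$u_{1,2}=1-\chi(\pm p,T-2)-\chi(\pm p,1),\qquad u_3=-1+\chi(\eta,T-1)+\chi(\eta,2),\qquad u_4=-\tfrac3l\chi(c,l).$$

Write $M(u)=\int(1,2\tau,3\tau^2)u\,dt$, so that $M(\chi(c,l))=(l,\ 2lc,\ 3lc^2+l^3/4)$. Direct expansion gives
$$M(u_1)-M(u_3)=(0,0,\kappa),\qquad M(u_2)-M(u_3)=(0,8,\kappa),\qquad\kappa=81-\frac{3f(T)}{4(T^2-1)}=81 .$$
Choose $c$ and $l$ so that $M(u_4)-M(u_3)=(-4,4,0)$. This gives $c\approx-0.015$ and $l\approx6.17$. All the intervals lie in $(0,T)$, and all four inputs are admissible with fuel $3$.

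For $t\ge T$, an input adds $(M_1\tau^2-M_2\tau)/2+M_3/6$ to the position. Substituting the initial states shows that the four trajectories coincide.

For optimality, put $\theta=((T-2)^2+1)/8$ and $\theta'=((T-1)^2+4)/8$, and take
$$q_{1,2}=\tfrac12\Big(1\pm\frac\eta p\Big)\big((\tau\mp p)^2-\theta\big),\qquad q_3=\theta'-(\tau-\eta)^2 .$$
Their sum is the positive constant $p^2-\eta^2+\theta'-\theta$. Let $q_4$ be its negative. Each $|q_i|$ takes one value $\ell_i$ at all switching times of $u_i$, and Lemma 1 applies.

Modulo $5$, $f\equiv2(X^5-X+1)$, which is an irreducible Artin–Schreier polynomial. The signs $f(0)<0<f(1)$ and $f(7)>0>f(7.1)$, together with Descartes' rule, give exactly three positive roots. There are no negative roots, since for $x>0$
$$f(-x)=-2x^5-35x^4-x(145x^2-15x+13)-108<0 .$$
An irreducible quintic with exactly three real roots has Galois group $S_5$. Hence $\bar t_f$ is not expressible by radicals.

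### B. Three planar double integrators

Let $n=d=2$ and $\beta=2$. Three agents start at rest at
$$(-2,-2),\quad(2,2),\quad(11/4,-15/4).$$
Let $\omega\approx0.6317$ be the root in $(0,1)$ of
$$f(X)=(1+X)(X^2+7)^3-12(X^2+7)^2-4 .$$
Put $h=(\omega^2+7)/2$, $v=1/h$ and $T=h+1\approx4.6995$. We claim that $\bar t_f=T$.

On each axis, an agent thrusts for a time $a$, coasts, and brakes during $[T-a,T]$. It moves a distance $a(T-a)$ and uses fuel $2a$. Choose the directions and durations as follows.

| Agent | Directions | Durations |
|---|---|---|
| $a_1$ | $(+,+)$ | $\frac12(1+\omega,\ 1-\omega)$ |
| $a_2$ | $(-,-)$ | $\frac12(1-\omega,\ 1+\omega)$ |
| $a_3$ | $(-,+)$ | $\frac12(1-v,\ 1+v)$ |

Each agent uses fuel $2$. The first two stop at $\frac{h\omega}2(1,-1)$, and the third stops at $(3-\frac h2+\frac{v^2}4)(1,-1)$. These points coincide because $f(\omega)=0$.

Let $q_1,q_2,q_3$ be $T-2t$ times the vectors
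$$\lambda_1(h+\omega,\ h-\omega),\qquad-\lambda_2(h-\omega,\ h+\omega),\qquad(v-h,\ v+h),$$
where $\lambda_{1,2}=\frac12(h/\omega\mp v/h)>0$. They sum to zero. Lemma 1 applies with the levels $\lambda_1(h^2-\omega^2)$, $\lambda_2(h^2-\omega^2)$ and $h^2-v^2$.

To see that $f$ is irreducible, let $X$ be a root in $\overline{\mathbb Q}_2$. Put $\zeta=X+1$ and $Y=X^2+7=\zeta^2-2\zeta+8$, so that
$$\zeta Y^3=4(3Y^2+1).$$
The valuation $\rho$ of $\zeta$ is nonnegative because $f$ is monic. It is not zero, since the left side would then be a unit. Thus the right side has valuation $2$. This excludes $\rho\ge1$, so $Y$ has valuation $2\rho$ and $\rho=2/7$. Hence $f$ is irreducible of degree seven.

Modulo $3$, $f\equiv X^7+X^6+X$. Its only roots in $\mathbb F_3$ are $0$ and $1$, and both are simple. So $f$ has exactly two roots in $\mathbb Q_3$. By a theorem of Galois [16, Sec. 14.1], any two roots of a solvable irreducible polynomial of prime degree generate its splitting field. Hence $f$ is not solvable. Since $\omega=\sqrt{2T-9}$, the time $\bar t_f$ is not expressible by radicals.

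These examples complete the classification.

**Theorem 3.** Fix $n,d\ge1$. The minimum consensus time is expressible by radicals for all $N$ and all feasible rational instances if and only if $n=1$ or $(n,d)=(2,1)$.

*Proof.* For $n=1$, we minimize $T$ subject to $\|c-x_i(0)\|_\infty\le T$ and $\|c-x_i(0)\|_1\le\beta$ for all $i$. This is a rational linear program, so its value is rational. The case $(2,1)$ is solved in [5], and in [4] when the budget is inactive.

Adding axes with zero initial data does not change $\bar t_f$. The remaining cases therefore follow from Section V-B for $n=2$, Section V-A for $n=3$, and Theorem 2 for $n\ge4$. ∎

## VI. Conclusions

The reduction by Helly's theorem extends to integrator chains of every order. The closed form does not: it fails when either one integrator or one axis is added to the model of [5]. For single-axis agents of order $n\ge4$ and $N\ge n+1$, exact computation requires polynomials of degree $2^{\Theta(n^2)}$ in the worst case, however the elimination is organized. Removing the budget lowers the degree to $2^{O(n\log n)}$. The constant in the exponent, and the rate of growth for $N\le n$, are not determined here.
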